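\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dmu}{\,{\rm d}\mu}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\inte}{int}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily Strong rotundity of convex integral functions\\ by an exchange of values}
\author{Claude}
\date{Autonomous unpublished manuscript}
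\maketitle

\begin{abstract}\noindent
We give a short proof of the theorem of Borwein and Yao on strongly rotund integral functions on $L^1_E(S,\mu)$, with $E$ a Euclidean space. Exchanging the values of two functions on a measurable set changes neither their sum nor the sum of their integral costs. With this observation, the Kadec property follows in a few lines from strict convexity and weak compactness of the level sets. The same proof covers all three strong rotundity theorems of Borwein and Yao, including the one they derive from Visintin's theorem.
\end{abstract}

\section{Introduction}

In what follows, $E=\RR^d$ carries the Euclidean norm $\|\cdot\|$ and inner product $\scal{\cdot}{\cdot}$, and $(S,\mu)$ is a measure space with $0<\mu(S)<+\infty$. We write $X:=L^1_E(S,\mu)$, with norm $\|x\|_1:=\int_S\|x(s)\|\dmu(s)$. The symbol $\weakly$ stands for weak convergence, and $t^+:=\max\{t,0\}$ for $t\in\RR$.

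The letter $\phi$ always denotes a proper lower semicontinuous convex function from $E$ to $\RX$. Its \emph{conjugate} and its \emph{integral function} are
\[
\phi^*(p):=\sup_{u\in E}\big\{\scal{u}{p}-\phi(u)\big\}\quad(p\in E),
\qquad
I_\phi(x):=\int_S\phi(x(s))\dmu(s)\quad(x\in X).
\]
The integral exists in $\RX$, because $\phi$ is Borel and has an affine minorant.

A function $f\colon X\to\RX$ has \emph{domain} $\dom f:=\{f<+\infty\}$ and \emph{lower level sets} $\{f\le\lambda\}$, $\lambda\in\RR$. It has the \emph{Kadec property} if $\|x_n-x\|_1\to0$ whenever $x_n\weakly x\in\dom f$ and $f(x_n)\to f(x)$. In the terminology of Borwein and Lewis \cite{BL}, $f$ is \emph{strongly rotund} if, besides having this property, it is strictly convex on $\dom f$ and all its lower level sets are weakly compact.

Strongly rotund integral functions were characterized for $d=1$ in \cite{BL}. The main result of Borwein and Yao \cite[Theorem~3.8]{BY} states that $I_\phi$ is strongly rotund when $\phi(u)=\sum_{i=1}^d\phi_i(u_i)$, where each $\phi_i$ is a closed convex function on $\RR$ with $\inte\dom\phi_i\ne\varnothing$ and with everywhere differentiable conjugate. They go on to treat nonseparable integrands \cite[Theorem~6.4]{BY} by quoting a theorem of Visintin \cite{Vis}, which has also been proved by means of Young measures \cite{Bal86,Bal91} and of Koml\'os' theorem \cite{Bal93}. Here we prove both results directly, from first facts of convex and functional analysis.

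Cutting a sequence along varying measurable sets and then appealing to extremality is not a new idea. We recall it from the literature on Olech's lemma and Visintin's theorem, which is the work closest to ours; see \cite{Vis,AR,ACV,Bal95}. (This attribution is from memory, as we have not compared the original proofs line by line.) Our contribution is to apply the idea to the function $I_\phi$ itself, and to cut along the sets where $\scal{x_n-x}{e}$ is positive, for a fixed vector $e$. Strict convexity is then used once, in $X$, and norm convergence is obtained by testing against constant functions.

\subsection{Organization of the paper}

Section~\ref{s:aux} contains the standard material that we need, with proofs. The exchange argument is the proof of Theorem~\ref{t:main} in Section~\ref{s:main}, where we also recover the theorems of \cite{BY} (Corollary~\ref{c:BY}) and compare our proof with earlier ones. Section~\ref{s:ex} gives two examples and shows that the argument also yields the form of Visintin's theorem quoted in \cite{BY}.

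\section{Preliminary results}\label{s:aux}

Nothing in this section is new. Let $D:=\{-1,1\}^d$. Then
\begin{equation}\label{e:signs}
\|u\|\le\sum_{i=1}^d|u_i|=\max_{e\in D}\scal{u}{e}\le\sum_{e\in D}\scal{u}{e}^+,\qquad\forall u\in E.
\end{equation}
A set $K\subseteq X$ is \emph{uniformly integrable} if
\[
\sup_{x\in K}\int_{\{\|x(\cdot)\|>m\}}\|x(s)\|\dmu(s)\longrightarrow0\quad\text{as }m\to\infty.
\]
We need only the easy half of the Dunford--Pettis theorem. The usual argument, which goes back to Grothendieck, is short enough to include.

\begin{fact}[Dunford and Pettis]\label{f:DP}
\emph{(See \cite[Sections~III.2 and~IV.2]{DU}.)}
Every uniformly integrable set $K\subseteq X$ is relatively weakly compact.
\end{fact}

\begin{proof}
The set $K_m:=\{x\mid\|x(s)\|\le m\text{ a.e.}\}$ is bounded, closed and convex in the Hilbert space $L^2_E(S,\mu)$, which embeds continuously in $X$. Hence $K_m$ is weakly compact in $X$. Let $B$ be the closed unit ball of $X^{**}$. For each $\varepsilon>0$ there is an $m$ such that $K$ lies in the weak$^*$ compact set $K_m+\varepsilon B$. So the weak$^*$ closure of $K$ in $X^{**}$ is weak$^*$ compact and lies in $\bigcap_{\varepsilon>0}(X+\varepsilon B)=X$. It is therefore a weakly compact subset of $X$.
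\end{proof}

The next lemma serves only to translate the hypotheses of \cite{BY}.

\begin{lemma}\label{l:strict}
\emph{(Compare \cite[Theorem~26.3]{Roc70}.)}
If $\phi^*$ is differentiable on $E$, and either $d=1$ or $\dom\phi$ is open, then $\phi$ is strictly convex on its domain.
\end{lemma}

\begin{proof}
Take $u\ne v$ in $\dom\phi$ and $0<t<1$. In either case $w:=tu+(1-t)v$ is interior to $\dom\phi$. So $\phi$ has a subgradient $p$ at $w$; that is, $w$ maximizes $\scal{\cdot}{p}-\phi$. If $\phi(w)=t\phi(u)+(1-t)\phi(v)$, then $u$ and $v$ are maximizers too. The affine minorants $\scal{u}{\cdot}-\phi(u)$ and $\scal{v}{\cdot}-\phi(v)$ of $\phi^*$ then both touch $\phi^*$ at $p$, which gives the contradiction $u=\nabla\phi^*(p)=v$.
\end{proof}

\subsection{Elementary properties of $I_\phi$}

\begin{lemma}\label{l:basic}
\emph{(Compare \cite[Lemma~3.1]{BL} and \cite[Corollary~2B]{Roc71}.)}
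\begin{enumerate}
\item\label{i:cvx} $I_\phi$ is convex, and it is strictly convex on its domain whenever $\phi$ is.
\item\label{i:lsc} $I_\phi$ is weakly lower semicontinuous.
\item\label{i:cpt} If $\phi^*$ is finite on $E$, then the lower level sets of $I_\phi$ are weakly compact.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:cvx}: Integrate the convexity inequality for $\phi$. For strictness, note that two distinct elements of $\dom I_\phi$ take distinct values in $\dom\phi$ on a set of positive measure.

\ref{i:lsc}: Subtracting an affine minorant from $\phi$ changes $I_\phi$ by a continuous affine function, so we may take $\phi\ge0$. A norm convergent sequence has an almost everywhere convergent subsequence. Hence the lower level sets of $I_\phi$ are norm closed, by Fatou's lemma and the lower semicontinuity of $\phi$. Being convex, they are weakly closed.

\ref{i:cpt}: After adding the constant $\phi^*(0)=-\inf\phi$, we may take $\phi\ge0$. For $k\ge1$ set $c_k:=\max_{e\in D}\phi^*(2ke)$. By \eqref{e:signs} and the definition of $\phi^*$, we have $2k\|u\|\le\phi(u)+c_k$ for all $u\in E$. Thus $k\|u\|\le\phi(u)$ as soon as $\|u\|\ge c_k/k$, and so
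\[
\int_{\{\|x(\cdot)\|>m\}}\|x(s)\|\dmu(s)\le\frac{I_\phi(x)}{k},\qquad\forall x\in X,\ \forall m\ge\frac{c_k}{k}.
\]
Every lower level set is therefore uniformly integrable. Now apply Fact~\ref{f:DP} and \ref{i:lsc}.
\end{proof}

\section{Strong rotundity of $I_\phi$}\label{s:main}

\begin{theorem}[Strong rotundity]\label{t:main}
If $\phi$ is strictly convex on its domain and $\phi^*$ is finite on $E$, then $I_\phi$ is strongly rotund on $X$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:basic}, only the Kadec property remains to be shown. After adding $\phi^*(0)$, we may take $\phi\ge0$. Let $x_n\weakly x\in\dom I_\phi$ with $I_\phi(x_n)\to I_\phi(x)$. Fix $e\in D$, and define $y_n,z_n\in X$ by
\[
\big(y_n(s),z_n(s)\big):=
\begin{cases}
\big(x_n(s),x(s)\big),&\text{if }\scal{x_n(s)-x(s)}{e}>0;\\
\big(x(s),x_n(s)\big),&\text{otherwise.}
\end{cases}
\]
At each point we have at most exchanged two values, so
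\begin{equation}\label{e:swap}
y_n+z_n=x_n+x\weakly2x,
\qquad
I_\phi(y_n)+I_\phi(z_n)=I_\phi(x_n)+I_\phi(x)\longrightarrow2I_\phi(x).
\end{equation}
In particular, $y_n$ eventually lies in the weakly compact set $\{I_\phi\le2I_\phi(x)+1\}$.

Let $y$ be a weak cluster point of $(y_n)$. Along a subnet we have $y_n\weakly y$, and hence $z_n\weakly z:=2x-y$. Weak lower semicontinuity and \eqref{e:swap} give
\[
I_\phi(y)+I_\phi(z)\le2I_\phi(x)=2I_\phi\Big(\frac{y+z}{2}\Big).
\]
Thus $y,z\in\dom I_\phi$, and strict convexity forces $y=z=x$. A sequence in a compact set converges if it has only one cluster point, so $y_n\weakly x$. Testing against the constant function $e$, we obtain
\[
\int_S\scal{x_n(s)-x(s)}{e}^+\dmu(s)=\int_S\scal{y_n(s)-x(s)}{e}\dmu(s)\longrightarrow0.
\]
Summing over $e\in D$ and using \eqref{e:signs}, we conclude that $\|x_n-x\|_1\to0$.
\end{proof}

\begin{remark}
When $d=1$ and $e=1$, the two sequences are $y_n=\max\{x_n,x\}$ and $z_n=\min\{x_n,x\}$.
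\end{remark}

The three strong rotundity theorems of \cite{BY} now follow. The first item below is the main theorem of that paper; its assumption $\inte\dom\phi_i\ne\varnothing$ is not needed.

\begin{corollary}[Borwein and Yao]\label{c:BY}
\emph{(See \cite[Theorems~3.8, 3.7 and~6.4]{BY}.)}
Each of the following conditions makes $I_\phi$ strongly rotund on $L^1_E(S,\mu)$.
\begin{enumerate}
\item\label{i:sep} $\phi(u)=\sum_{i=1}^d\phi_i(u_i)$, where each $\phi_i\colon\RR\to\RX$ is proper, lower semicontinuous and convex, with $\phi_i^*$ differentiable on $\RR$.
\item\label{i:open} $\dom\phi$ is open and $\phi^*$ is differentiable on $E$.
\item\label{i:gen} $\phi$ is strictly convex on its domain and $\phi^*$ is differentiable on $E$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check the hypotheses of Theorem~\ref{t:main}.

\ref{i:sep}: By Lemma~\ref{l:strict}, each $\phi_i$ is strictly convex on its domain. Distinct points of $\dom\phi=\prod_i\dom\phi_i$ differ in some coordinate, so the same is true of $\phi$. Moreover, $\phi^*(p)=\sum_i\phi_i^*(p_i)$ is finite for all $p\in E$.

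\ref{i:open} and \ref{i:gen}: Being differentiable, $\phi^*$ is finite. Strict convexity comes from Lemma~\ref{l:strict} in \ref{i:open} and is assumed in \ref{i:gen}.
\end{proof}

\begin{remark}[Comparison with earlier proofs]\label{r:compare}
All approaches share the content of Lemma~\ref{l:basic}. They differ in how they reach the Kadec property.
\begin{enumerate}
\item The proof of \cite[Theorem~3.8]{BY} uses the conjugate and subdifferential formulas for $I_\phi$, the Fr\'echet differentiability of $I_{\phi^*}$ on $L^\infty_E(S,\mu)$, a measurable selection theorem, local boundedness of monotone operators and Vitali's covering theorem. It treats the endpoints of each $\dom\phi_i$ separately.

\item To use an extreme point theorem on the epigraph of $\phi$, one must first show that $\phi\circ x_n\weakly\phi\circ x$ in $L^1$, and one must also prove that theorem. For the latter, \cite{Bal93} combines a generalized Koml\'os theorem with a property of denting points.

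\item The Young measure proof needs the compactness and lower semicontinuity theorems for such measures and the equality case of Jensen's inequality. It yields convergence in measure, which is then upgraded to norm convergence. See \cite{Bal91}, or the proof of \cite[Theorem~2.7]{HK} for a concise version in Sobolev spaces.

\item\label{i:mid} A well-known elementary argument uses the midpoint defect
\[
\Delta(u,v):=\phi(u)+\phi(v)-2\phi\big(\tfrac{u+v}{2}\big).
\]
One shows that $\int_S\Delta(x_n,x)\dmu\to0$, extracts an almost everywhere convergent subsequence, proves that $\Delta(u_n,u)\to0$ implies $u_n\to u$ in $E$, and ends with Vitali's convergence theorem. This works for separable integrands. However, the pointwise implication is false in the generality of Theorem~\ref{t:main} (see Example~\ref{x:mid}).
\end{enumerate}
In our proof, the two identities in \eqref{e:swap} replace all of these steps. Beyond Lemma~\ref{l:basic} it uses no convergence theorem and no pointwise analysis of $\phi$, so the boundary of $\dom\phi$ plays no role.
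\end{remark}

\section{Examples and applications}\label{s:ex}

\begin{example}
With $0\log0:=0$, take $\phi_i(t)=t\log t-t$ on $\left[0,+\infty\right[$, or $\phi_i(t)=t\log t+(1-t)\log(1-t)$ on $[0,1]$, and $\phi_i=+\infty$ elsewhere. The conjugates are $\exp p$ and $\log(1+\exp p)$. Corollary~\ref{c:BY}\ref{i:sep} thus gives the strong rotundity of the Boltzmann--Shannon and Fermi--Dirac entropies, as in \cite[Example~4.1]{BY}.
\end{example}

\begin{example}\label{x:mid}
On $\RR^2$ let
\[
\phi(a,b):=
\begin{cases}
a^2/b+b^2,&\text{if }|a|\le1\text{ and }0<b\le1;\\
0,&\text{if }a=b=0;\\
+\infty,&\text{otherwise.}
\end{cases}
\]
This is the sum of the closed perspective of $a\mapsto a^2$, the function $b^2$ and the indicator function of a closed rectangle, so it is lower semicontinuous and convex. It is strictly convex on its domain: use the term $b^2$ on segments where $b$ varies, and the term $a^2/b$ on the others. As $\phi\ge0$ and $\dom\phi$ is bounded, $\phi^*$ is finite. Hence $I_\phi$ is strongly rotund by Theorem~\ref{t:main}.

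On the other hand, $u_n:=(1,1/n)$ satisfies $\Delta(u_n,0)=1/(2n^2)\to0$ and $\|u_n\|\ge1$. So the pointwise step in Remark~\ref{r:compare}\ref{i:mid} fails for this integrand.
\end{example}

Finally, we drop the assumption on $\phi^*$. Here, and only here, we quote the other half of the Dunford--Pettis theorem: \emph{every weakly compact subset of $X$ is uniformly integrable} \cite[Section~IV.2]{DU}.

\begin{corollary}[Visintin]
\emph{(See \cite[Theorem~3(i)]{Vis}, as stated in \cite[Fact~6.1]{BY}.)}
If $\phi$ is strictly convex on its domain, then $I_\phi$ has the Kadec property.
\end{corollary}

\begin{proof}
Subtracting an affine minorant from $\phi$ does not affect the Kadec property, so we may take $\phi\ge0$. The proof of Theorem~\ref{t:main} then applies unchanged, provided that $\{y_n\mid n\in\NN\}$ is relatively weakly compact. The set $\{x\}\cup\{x_n\mid n\in\NN\}$ is weakly compact, hence uniformly integrable. Since $y_n(s)\in\{x_n(s),x(s)\}$ for every $s$, the set $\{y_n\mid n\in\NN\}$ is uniformly integrable as well, and Fact~\ref{f:DP} applies.
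\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{ACV} A.~Amrani, C.~Castaing and M.~Valadier, M\'ethodes de troncature appliqu\'ees \`a des probl\`emes de convergence faible ou forte dans $L^1$, \emph{Arch. Rational Mech. Anal.} 117 (1992), 167--191.

\bibitem{AR} Z.~Artstein and T.~Rze\.zuchowski, A note on Olech's lemma, \emph{Studia Math.} 98 (1991), 91--94.

\bibitem{Bal86} E.~J.~Balder, On weak convergence implying strong convergence in $L_1$-spaces, \emph{Bull. Austral. Math. Soc.} 33 (1986), 363--368.

\bibitem{Bal91} E.~J.~Balder, On equivalence of strong and weak convergence in $L_1$-spaces under extreme point conditions, \emph{Israel J. Math.} 75 (1991), 21--47.

\bibitem{Bal93} E.~J.~Balder, From weak to strong convergence in $L_1$-spaces via $K$-convergence, \emph{Ann. Mat. Pura Appl.} 165 (1993), 337--349.

\bibitem{Bal95} E.~J.~Balder, Connections between recent Olech-type lemmas and Visintin's theorem, \emph{Banach Center Publ.} 32 (1995), 47--52.

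\bibitem{BL} J.~M.~Borwein and A.~S.~Lewis, Strong rotundity and optimization, \emph{SIAM J. Optim.} 4 (1994), 146--158.

\bibitem{BY} J.~M.~Borwein and L.~Yao, Legendre-type integrands and convex integral functions, \emph{J. Convex Anal.} 21 (2014), 261--288. Results are numbered as in arXiv:1208.5217.

\bibitem{DU} J.~Diestel and J.~J.~Uhl, Jr., \emph{Vector Measures}, American Mathematical Society, 1977.

\bibitem{HK} H.~Hajaiej and S.~Kr\"omer, A weak-strong convergence property and symmetry of minimizers of constrained variational problems in $\RR^N$, arXiv:1008.1939.

\bibitem{Roc70} R.~T.~Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Roc71} R.~T.~Rockafellar, Integrals which are convex functionals, II, \emph{Pacific J. Math.} 39 (1971), 439--469.

\bibitem{Vis} A.~Visintin, Strong convergence results related to strict convexity, \emph{Comm. Partial Differential Equations} 9 (1984), 439--466.

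\end{thebibliography}

\end{document}
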